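# ESTIMATION FROM FEWER COUNTS THAN PARAMETERS

Claude

*Autonomous unpublished manuscript*

Of $n$ iid observations from a family $P_\vartheta$, $\vartheta\in[0,1)^d$, only the numbers falling into $m$ disjoint sets are recorded. The sets may be chosen freely for each $n$, provided they contain on average at most $k$ observations, where $k\to\infty$. One such count can be efficient for one parameter, and $d$ counts have been proposed for $d$ parameters. For $m<d$ the counts do not identify the parameter at any sample size.

We show that a single count nevertheless yields an estimator that is consistent at every $\vartheta$, for any $d$, if the family is nonatomic, continuous in total variation and has identifiable mixtures. We then study the price of $m<d$, with error probabilities averaged over $\vartheta$. No family admits a rate faster than $k^{-m/(2d)}$, and no $d$-parameter exponential family a rate faster than $1/\log k$. These bounds are attained by independent Pareto components with unknown scales and with unknown shapes, respectively. For a normal mean vector with identity covariance, and $k$ at least a power of $n$, the optimal rate is $\log\log n/\log n$, whether one count or $d-1$ counts are recorded.

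*AMS 2020 subject classifications.* Primary 62F12; secondary 62C10, 62G32.

*Key words and phrases.* Truncated empirical process, rare events, counts, identifiability, optimal rate of convergence, polynomial approximation.

**0. Introduction.** Consider iid observations $X_1,\dots,X_n$ in a measurable space $(S,\mathscr D)$, whose distribution $P_\vartheta$ depends on an unknown $\vartheta\in\mathbb R^d$. Let $\tau(n)$ be the number of them in a set $D=D_n$ of small probability. Under regularity conditions, Falk (1998) characterized the models in which this one integer is a central sequence for the empirical process truncated to $D$. The phenomenon had been found for generalized Pareto tails [Falk (1995)], and it reappears in functional extreme value theory [Aulbach and Falk (2012)].

For $d=1$ it makes the solution of $P_\vartheta(D)=\tau(n)/n$ an efficient estimator. For $d>1$ this equation generally has many solutions, and Falk (1998, Section 3) therefore passes to $d$ counts and $d$ equations. We ask whether $d$ counts are needed, and how much is lost with fewer.

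There are good reasons to think that they are needed. Zhang, Blum, Kaplan and Lu (2018) proved that, with fewer free cell probabilities than parameters, the Fisher information is singular and every open set contains nonidentifiable parameters. In the literature on one-bit estimation, such as Kipnis and Duchi (2022) and Lau and Scarlett (2026), different observations may be compared with different sets, and the individual answers are kept. We know of no earlier consistency theorem or rate of convergence for fewer counts than parameters.

Our setting is as follows. Let $\Theta=[0,1)^d$ and $1\le m<d$. We write $\|\cdot\|$ for the maximum norm and $\lambda$ for Lebesgue measure, and assume throughout:

(C) Each $P_\vartheta$ is nonatomic, and $\vartheta\mapsto P_\vartheta$ is continuous on $[0,1]^d$ in total variation.

Fix $k=k(n)$ with $1\le k\le n$ and $k\to\infty$. A *design* consists of disjoint sets $D_1,\dots,D_m\in\mathscr D$, depending on $n$ but not on $\vartheta$ or the data, such that

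$$nP_\vartheta(D_1\cup\dots\cup D_m)\le k,\qquad\vartheta\in\Theta.\tag{B}$$

Rare events correspond to $k/n\to0$, while $k=n$ is no restriction. We observe only the vector $\tau(n)=(\tau_1,\dots,\tau_m)$ of the numbers of observations in these sets. An *estimator* $T$ is a possibly randomized function of $\tau(n)$. This covers $m$ nested sets, by taking differences. By sufficiency it also covers counts of nested sets in subsamples, as used by Falk.

Uniform consistency turns out to be impossible, so we measure accuracy by

$$R_n(r):=\inf\int_\Theta P_\vartheta\{\|T-\vartheta\|>r\}\,d\vartheta,$$

where the infimum is over all designs and estimators. We call $r_n$ *attainable* if the first of the relations

$$\lim_{c\to\infty}\limsup_{n\to\infty}R_n(cr_n)=0,\qquad \lim_{c\downarrow0}\liminf_{n\to\infty}R_n(cr_n)=1$$

holds, a *lower rate* if the second holds, and *optimal* if both do. If $r_n$ is a lower rate, then by Fatou's lemma no sequence of designs and estimators has error $o_{P_\vartheta}(r_n)$ on a set of parameters of positive measure.

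Our designs come from the following theorem of Dvoretzky, Wald and Wolfowitz (1951).

LEMMA 0.1. *Let $Q_1,\dots,Q_l$ be nonatomic probability measures on $(S,\mathscr D)$, and let $\varphi_1,\dots,\varphi_m\ge0$ be measurable with $\sum_\nu\varphi_\nu\le1$. Then there are disjoint sets $D_\nu$ with $Q_i(D_\nu)=\int\varphi_\nu\,dQ_i$ for all $i$ and $\nu$.*

We choose $D$ so that the digits of $P_\vartheta(D)$, suitably rescaled, interleave the digits of the coordinates of $\vartheta$. Shannon (1949) discussed this device of Cantor as a way of reducing the dimension of a signal, and noted the topological obstacle to doing so continuously. Related staircase functions occur in Whitney (1935) and Kolmogorov (1957). Here the difficulty is that $P_\vartheta(D)$ is as smooth in $\vartheta$ as the model is, whatever $D$ may be.

As in deconvolution [Fan (1991)], smoother models therefore have slower rates. Our logarithmic upper bounds use unbiased estimators of approximating polynomials, a method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The lower bounds that involve smoothness all follow from one inequality, Fact 2 below: from fewer than $d$ polynomials of degree $N$, a typical point of the cube cannot be recovered to within $o(1/N)$.

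Section 1 states the results and proves those for general families. Section 2 gives lower bounds for particular models, and Section 3 constructs the estimators.

**1. Main results.** The first result assumes identifiability of mixtures in the sense of Teicher (1961):

(I) If $\rho$ is a finite signed measure on $[0,1]^d$ with $\int P_\vartheta(B)\,\rho(d\vartheta)=0$ for all $B\in\mathscr D$, then $\rho=0$.

Every location family on $\mathbb R^d$ with a Lebesgue density satisfies (C) and (I). Indeed, the Fourier transform of $\rho$ is then entire and vanishes near the origin.

THEOREM 1.1. (i) *Assume* (I) *and let $m=1$. For every $d$ and every $k\to\infty$ there are designs and estimators $T_n$ such that $T_n\to\vartheta$ in $P_\vartheta$-probability for every $\vartheta\in\Theta$.*

(ii) *For any $m<d$, $n$, design and estimator, every closed cube of side $2r$ in $\Theta$ contains a point $\vartheta$ with $P_\vartheta\{\|T-\vartheta\|\ge r\}\ge1/2$.*

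By a *$d$-parameter exponential family* we mean one with densities $\exp(\langle\eta(\vartheta),t\rangle)/Z(\eta(\vartheta))$ with respect to a $\sigma$-finite measure. Here $t:S\to\mathbb R^d$ is measurable and $\eta$ is a $C^1$-diffeomorphism of $(0,1)^d$ onto an open subset of $\mathbb R^d$.

THEOREM 1.2. *Let $1\le m<d$.*

(i) *In every family, $k^{-m/(2d)}$ is a lower rate.*

(ii) *In every $d$-parameter exponential family, $1/\log k$ is a lower rate.*

Neither bound can be improved. To see this, let an observation $X=(X^{(1)},\dots,X^{(d)})$ have independent components of one of the following kinds.

(P) $P_\vartheta\{X^{(i)}>x\}=x^{-1/(1+\vartheta_i)}$ for $x\ge1$.

(N) $X^{(i)}$ is $N(\vartheta_i,1)$-distributed.

(L) $X^{(i)}-\vartheta_i$ is distributed as $a_1E_1+\dots+a_sE_s$, with known $a_l\ne0$ and independent standard exponential variables $E_l$.

THEOREM 1.3. *Let $1\le m<d$.*

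(i) *In model* (P) *the optimal rate is $1/\log k$.*

(ii) *In model* (N) *the rate $\log\log k/\log k$ is attainable. It is optimal if $\liminf\log k/\log n>0$.*

(iii) *In model* (L) *the optimal rate is $k^{-m/(2d)}$ if $s<d/m$. It is $k^{-1/(2s)}$ if $s>d/m$ and the $a_l$ are not all of the same sign.*

REMARK 1.4. After exponentiation, (L) with $s=1$ and $a_1>0$ is the Pareto model with known shape and unknown scales. The case $s=2$, $a_1=-a_2$ is the Laplace location model.

With $m=d$, the rate $k^{-1/2}$ is attainable in (P) and (N): apply Fact 1 below to the indicators of $\{X^{(i)}>2\}$. In (i) and (ii), therefore, passing from one count to $d-1$ counts leaves the optimal rate unchanged, while the last count turns it from a logarithm into a power.

Two cases are not fully settled. For (L) with $s=d/m$, we attain the lower rate $k^{-m/(2d)}$ only up to a factor $(\log k)^{1+1/s}$. For the univariate normal family with unknown mean and variance, one count attains $(\log k)^{-1/2}$ (Example 3.4), while our lower rate is $1/\log k$. Note also that the sets we construct are not tail sets, and we do not claim that their counts are central sequences.

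From now on, $C$ denotes constants that depend only on $d$, $m$ and the model.

PROOF OF THEOREM 1.1. We first show that counts can imitate sample means.

*Fact 1.* If $h:S\to\mathbb R^m$ is measurable with $\|h\|\le A$, then there are a design and a function $Y$ of $\tau(n)$ such that

$$E_\vartheta\|Y-E_\vartheta h\|\le6m^2Ak^{-1/2},\qquad\vartheta\in\Theta.$$

Put $\varphi_\nu=k(1+h_\nu/A)/(4mn)$. These functions are nonnegative, with sum at most $k/(2n)$. By (C) the family is compact in total variation. Lemma 0.1, applied to a sufficiently fine finite net, gives disjoint sets with

$$\sup_\vartheta|P_\vartheta(D_\nu)-E_\vartheta\varphi_\nu|\le1/(2mn).\tag1$$

They satisfy (B). As an estimator of $E_\vartheta h_\nu$, the variable $Y_\nu=A(4m\tau_\nu/k-1)$ has bias at most $2A/k$ and standard deviation at most $4mAk^{-1/2}$. This proves Fact 1.

Let $b_j(x)=\lfloor2^jx\rfloor\bmod2$ be the $j$th binary digit of $x\in\mathbb R$, and put

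$$\Phi(\vartheta)=\sum_{j\ge1}\sum_{i=1}^d3^{-d(j-1)-i}\,b_j(\vartheta_i).$$

If the interleaved digits of two points first differ at position $l$, their values under $\Phi$ differ by at least $3^{-l}/2$. Hence, within $\Theta$,

$$\Phi(\vartheta')\to\Phi(\vartheta)\quad\text{implies}\quad\vartheta'\to\vartheta.\tag2$$

The function $\Phi$ is a sum of bounded right-continuous functions of single coordinates. It is therefore the pointwise limit of the continuous functions $l\int_0^{1/l}\Phi(\vartheta+(x,\dots,x))\,dx$.

By (I) and the theorems of Hahn–Banach and Riesz, the functions $\vartheta\mapsto E_\vartheta h$ with $h$ bounded are dense in $C([0,1]^d)$. So there are bounded $h_l$ with $E_\vartheta h_l\to\Phi(\vartheta)$ for every $\vartheta\in\Theta$. Let $l=l(n)\to\infty$ so slowly that $k^{-1/2}\sup|h_l|\to0$. Fact 1 gives statistics $Y_n\to\Phi(\vartheta)$ in probability. Choose $T_n\in\Theta$ to minimize $|Y_n-\Phi(\cdot)|$ up to $1/n$. Then $\Phi(T_n)\to\Phi(\vartheta)$ in probability, and (2) proves (i).

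The law of $\tau(n)$ depends on $\vartheta$ only through the continuous map

$$p(\vartheta):=(P_\vartheta(D_1),\dots,P_\vartheta(D_m)).$$

Since $m<d$, the Borsuk–Ulam theorem gives antipodal points $\vartheta,\vartheta'$ on the boundary of the cube with $p(\vartheta)=p(\vartheta')$. The events $\{\|T-\vartheta\|<r\}$ and $\{\|T-\vartheta'\|<r\}$ are disjoint, which proves (ii). □

PROOF OF THEOREM 1.2. For (i) we bound the sum of maximized likelihoods, as in Shtarkov (1987). Let $0<\varepsilon<1$ and $K=k/\varepsilon$. By (B) and Markov's inequality, $\sum_\nu\tau_\nu\le K$ with probability at least $1-\varepsilon$.

Let $y=(y_1,\dots,y_m)$ be a possible value of $\tau(n)$ with sum at most $K$, and put $y_0=n-\sum_\nu y_\nu$. Stirling's formula gives

$$\sup_\vartheta P_\vartheta\{\tau(n)=y\}\le n!\prod_{\nu=0}^m\frac{(y_\nu/n)^{y_\nu}}{y_\nu!}\le Cn^{1/2}\prod_{\nu=0}^m(y_\nu+1)^{-1/2}.$$

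The largest of $y_0,\dots,y_m$ is at least $n/(m+1)$, and the other $m$ are at most $K$. These suprema therefore sum to at most $CK^{m/2}$. A ball of radius $r$ has volume $(2r)^d$, so

$$1-R_n(r)\le\varepsilon+Cr^d(k/\varepsilon)^{m/2}.$$

Taking $r=ck^{-m/(2d)}$ and letting first $c$ and then $\varepsilon$ tend to zero proves (i).

Part (ii) rests on the following inequality. Like the van Trees inequality [Gill and Levit (1995)], it is proved by integration by parts in the parameter.

*Fact 2.* Let $m<d$, and let $q:\mathbb R^d\to\mathbb R^m$ be a polynomial map of total degree at most $N\ge1$. For every cube $Q$ of side $\ell$ and every Borel map $G:\mathbb R^m\to\mathbb R^d$,

$$\lambda\{\vartheta\in Q:\|G(q(\vartheta))-\vartheta\|\le r\}\le16d^3Nr\ell^{d-1}.$$

By scaling, let $Q=[0,1]^d$. With $z=(\vartheta-G(q(\vartheta)))/r$, it suffices to prove

$$\int_Q\frac{d\vartheta}{1+\|z\|^2}\le8d^3Nr.\tag3$$

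We may take $G$ smooth, because any Borel map is a limit of smooth maps almost everywhere with respect to the image of $\lambda|_Q$ under $q$.

Let $q'$ be the $m\times d$ Jacobian matrix and put, for $\delta>0$,

$$\Pi=\delta\,(\delta I+q'^{\top}q')^{-1}.$$

This symmetric matrix has its eigenvalues in $(0,1]$, and at least one of them equals 1 because $m<d$. Thus $|\Pi_{ij}|\le1$, $\Pi_{ii}\ge0$ and $\operatorname{tr}\Pi\ge1$. The singular values of $q'\Pi$ have the form $\sigma\delta/(\delta+\sigma^2)\le\delta^{1/2}/2$. Hence, uniformly on $Q$ as $\delta\to0$,

$$r\sum_{i,j}\Pi_{ji}\,\partial_j\arctan z_i=\sum_i\frac{\Pi_{ii}-(G'(q)\,q'\Pi)_{ii}}{1+z_i^2}\ge\frac1{1+\|z\|^2}-O(\delta^{1/2}).\tag4$$

By Cramer's rule, $\Pi_{ji}$ is a quotient of polynomials of degree at most $2dN$ with positive denominator. On a line parallel to the $j$th axis it is either constant or takes each value in $[-1,1]$ at most $2dN$ times. Its total variation on that line is therefore at most $4dN$, whatever $\delta$ is. Integration by parts along these lines gives

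$$\Big|\int_Q\Pi_{ji}\,\partial_j\arctan z_i\,d\vartheta\Big|\le\frac\pi2(2+4dN)\le8dN.$$

Integrating (4) and letting $\delta\to0$ proves (3), and hence Fact 2.

Let $\Sigma=\{y\in[0,1]^m:\sum_\nu y_\nu\le1\}$. For $y,y'\in\Sigma$, let $\Delta_n(y,y')$ be the total variation distance between the multinomial laws with $n$ trials and these cell probabilities.

*Fact 3.* Let $q$ and $Q$ be as in Fact 2, and let $\bar q$ be a Borel function of $q$ with values in $\Sigma$. For every design and estimator,

$$\int_QP_\vartheta\{\|T-\vartheta\|\le r\}\,d\vartheta\le16d^3Nr\ell^{d-1}+\int_Q\Delta_n(p,\bar q)\,d\vartheta.$$

If $\bar q$ is the Euclidean projection of $q$ onto $\Sigma$, then $\Delta_n(p,\bar q)\le mn\|p-q\|$.

Indeed, replacing the cell probabilities $p$ by $\bar q$ changes the left side by at most the last integral. The counts can then be generated from $q(\vartheta)$ and $n$ independent uniform variables. Given these variables and the randomization, $T$ is a Borel function of $q(\vartheta)$, and Fact 2 applies. The second assertion holds because $\Delta_n(p,\bar q)\le n\sum_\nu|p_\nu-\bar q_\nu|$ and the projection contracts Euclidean distances.

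*Fact 4.* Let $u$ be holomorphic and bounded by $B$ on the closed polydisc with real center $x_0$ and radius $R\ell$, where $R\ge2$. Its Taylor polynomial of total degree $N$ at $x_0$ has error at most $BR^{-N}$ on $\{\|x-x_0\|\le\ell\}$.

This follows from Cauchy's estimates for $w\mapsto u(x_0+w(x-x_0))$ on $|w|\le R$.

Now consider an exponential family, and let $u_\nu(\eta)$ be the probability of $D_\nu$ as a function of the natural parameter. Both $Z$ and $Zu_\nu$ are Laplace transforms of positive measures. Around each point in the range of $\eta$ choose a closed polydisc whose real parts stay in this range and on which $|Z(\zeta)|\ge Z(\operatorname{Re}\zeta)/2$. It does not depend on $n$ or on the design. There, by (B),

$$|u_\nu(\zeta)|\le\frac{Z(\operatorname{Re}\zeta)}{|Z(\zeta)|}\,u_\nu(\operatorname{Re}\zeta)\le\frac{2k}n.$$

Fact 4 with $R=2$ and $N=\lceil2\log_2k\rceil$ gives polynomials within $2/(kn)$ of the $u_\nu$ on the real cube of half the radius.

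Let $\Gamma\subset(0,1)^d$ be compact, and cover $\eta(\Gamma)$ by finitely many such cubes. Apply Fact 3 on each of them to the estimator $\eta(T)$, defined arbitrarily if $T\notin(0,1)^d$. Near $\Gamma$ the map $\eta$ is Lipschitz, with Jacobian determinant bounded away from zero. Hence, for all sufficiently small $r$,

$$1-R_n(r)\le\lambda(\Theta\setminus\Gamma)+C_\Gamma\,(r\log k+1/k).$$

Put $r=c/\log k$. Let $n\to\infty$, then $c\to0$, and finally let $\Gamma$ exhaust the open cube. □

**2. Examples.** This section proves the lower bounds in Theorem 1.3 and shows that (I) cannot be weakened to ordinary identifiability.

EXAMPLE 2.1 (Pareto shapes). Model (P) is an exponential family with $t_i=\log X^{(i)}$ and $\eta_i=-1/(1+\vartheta_i)$. By Theorem 1.2(ii), $1/\log k$ is a lower rate.

EXAMPLE 2.2 (Normal means). In model (N), let $|\varphi|\le1$. The function $\vartheta\mapsto E_\vartheta\varphi$ extends to an entire function bounded by $\exp(\sum_i(\operatorname{Im}\vartheta_i)^2/2)$. Apply Fact 4 with $x_0=0$, $\ell=1$ and $R=N^{1/2}$. For large $n$, the Taylor polynomial of degree $N$ has error on $\Theta$ at most

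$$(e^d/N)^{N/2}\le n^{-2},\qquad N=\lceil5\log n/\log\log n\rceil.\tag5$$

Taking $\varphi=1_{D_\nu}$, we obtain from Fact 3

$$1-R_n(r)\le Cr\,\frac{\log n}{\log\log n}+\frac mn.$$

Thus $\log\log n/\log n$ is a lower rate, even for $k=n$. It has the order of $\log\log k/\log k$ if $\liminf\log k/\log n>0$.

EXAMPLE 2.3 (Location models of finite smoothness). In model (L), the lower rate $k^{-m/(2d)}$ comes from Theorem 1.2(i). Suppose now that the $a_l$ have both signs, say $a_1>0>a_2$. We show that $k^{-1/(2s)}$ is a lower rate.

Write $X=\vartheta+W$, and for a Borel set $D$ put $u(\vartheta)=P\{\vartheta+W\in D\}$, $\vartheta\in\mathbb R^d$. The density of $a_1E_1+a_2E_2$ has a Lipschitz logarithm, and convolution preserves this property. Uniformly in $D$, therefore,

$$u(0)/C\le u(\vartheta)\le Cu(0),\qquad\vartheta\in[-1,2]^d.\tag6$$

The density $f_a$ of $aE_1$ has distributional derivative $(\delta_0-f_a)/a$, where $\delta_0$ is the unit mass at zero. Differentiate each of the $s$ convolution factors once. This shows that the weak derivative $\partial_i^su$ is a fixed linear combination of the functions $P\{\vartheta+W'\in D\}$, where $W'$ arises from $W$ by deleting some of the $s$ summands in the $i$th component.

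The deleted sum is independent of $W'$ and lies in $[-1,1]$ with positive probability. Hence, by (6),

$$\int_\Theta|\partial_i^su|\,d\vartheta\le C\int_{[-1,2]^d}u\,d\vartheta\le Cu(0).\tag7$$

Divide $\Theta$ into cubes $Q$ of side $\ell$, where $1/\ell$ is an integer. On $Q$, let $V_i$ be the orthogonal projection, in the variable $\vartheta_i$, onto polynomials of degree less than $s$. Its norm on $L^1(Q)$ depends only on $s$, and Taylor's formula gives

$$\|u-V_iu\|_{L^1(Q)}\le C\ell^s\|\partial_i^su\|_{L^1(Q)}.$$

We have $I-V_1\cdots V_d=\sum_iV_1\cdots V_{i-1}(I-V_i)$. Summing over the cubes and using (7), we find that $q_\nu=V_1\cdots V_d\,p_\nu$ satisfies

$$\int_\Theta|p_\nu-q_\nu|\,d\vartheta\le C\ell^sp_\nu(0).\tag8$$

On each cube, $q_\nu$ is a polynomial of degree at most $ds$.

Let $D_0$ be the complement of the design sets. Any $m$ of the $m+1$ counts determine the last. We may thus relabel the cells so that $D_0$ is the most probable one under $\vartheta=0$, and this preserves $np_\nu(0)\le k$ for $\nu\ge1$. By (6), cells with $p_\nu(0)=0$ can be discarded.

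Let $\bar q$ be the projection of $q$ onto $\Sigma$ in the norm $(\sum_{\nu\ge1}y_\nu^2/p_\nu(0))^{1/2}$, and let $p_0,\bar q_0$ be the complementary probabilities. By (6), $p_0$ is bounded away from zero. The Hellinger bound for product measures, together with (6), gives

$$\Delta_n(p,\bar q)^2\le n\sum_{\nu=0}^m\frac{(p_\nu-\bar q_\nu)^2}{p_\nu}\le Cn\sum_{\nu=1}^m\frac{(p_\nu-q_\nu)^2}{p_\nu(0)}.$$

Sum Fact 3 over the cubes and use (8) to obtain

$$1-R_n(r)\le Cr/\ell+Ck^{1/2}\ell^s.$$

For $r=ck^{-1/(2s)}$ and $\ell\sim c^{1/2}k^{-1/(2s)}$, the right side tends to $C(c^{1/2}+c^{s/2})$. This proves the claim.

EXAMPLE 2.4 (Counterexample; mixture weights). Let $Q_0,\dots,Q_d$ be linearly independent nonatomic probability measures, and put

$$P_\vartheta=Q_0+d^{-1}\sum_{i=1}^d\vartheta_i(Q_i-Q_0).$$

The parameter is identifiable and (C) holds. But $p$ is affine for every design, so Fact 3 with $q=p$ gives $R_n(r)\ge1-16d^3r$ for all $n$. With fewer than $d$ counts, no estimator is consistent on a set of positive measure.

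**3. Rate optimal estimators based on $\tau(n)$.** Put $\alpha=d/m$ and fix $J\ge1$. We distribute the first $J$ binary digits of the $d$ coordinates over the $m$ counts in turn. For $l=d(j-1)+i$, let $w_{ij}\in\mathbb R^m$ be $2^{-\lceil l/m\rceil}$ times the $\nu$th unit vector, where $\nu\equiv l\pmod m$. Then $\|w_{ij}\|\le2^{-\alpha(j-1)}$. Define

$$\Phi_J(\vartheta)=\sum_{j=1}^J\sum_{i=1}^dw_{ij}\,b_j(\vartheta_i).$$

The map $\Phi_J$ is constant on dyadic cubes of side $2^{-J}$. Its components are binary expansions with at most $\lceil\alpha J\rceil$ places, so its values on different cubes are at least $2^{-\alpha J}/2$ apart.

We shall approximate $\Phi_J$ away from its jumps. For $\omega_1,\dots,\omega_J\in(0,1]$ put

$$\Theta_0=\{\vartheta\in\Theta:\operatorname{dist}(\vartheta_i,2^{-j}\mathbb Z)\ge\omega_j2^{-j}\text{ for all }i\le d,\ j\le J\}.$$

LEMMA 3.1. *If $\|h\|\le A$ and $\|E_\vartheta h-\Phi_J(\vartheta)\|\le2^{-\alpha J}/8$ on $\Theta_0$, then*

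$$R_n(2^{-J})\le2d\sum_{j=1}^J\omega_j+48m^2A\,2^{\alpha J}k^{-1/2}.$$

PROOF. Take $Y$ from Fact 1. Let $T$ be the center of a dyadic cube whose value under $\Phi_J$ is nearest to $Y$. If $\vartheta\in\Theta_0$ and $\|Y-E_\vartheta h\|<2^{-\alpha J}/8$, this cube contains $\vartheta$. Markov's inequality and $\lambda(\Theta\setminus\Theta_0)\le2d\sum_j\omega_j$ finish the proof. □

The analytic models require a polynomial version of a jump. We obtain it from a kernel of Jackson type.

LEMMA 3.2. *Let $L\ge3$ be odd and $\beta\ge1$ an integer. There is a polynomial $U$ of degree at most $2\beta L$, increasing from 0 to 1 on $[-1,1]$, such that*

$$|U(z)-1_{(0,\infty)}(x)|\le18^{2\beta}(L|x|)^{1-2\beta}$$

*for real $x$ with $2/L\le|x|\le1$ and complex $z$ with $|z-x|\le1/L$.*

PROOF. Since $L$ is odd,

$$K(w)=\Big(\frac{\sin(L\arcsin(w/2))}{Lw}\Big)^{2\beta}$$

is an even polynomial of degree $2\beta(L-1)$. Put $U(z)=\int_{-1}^zK\big/\int_{-1}^1K$. For real $|w|\le1/L$ we have $K(w)\ge\pi^{-2\beta}$, so the denominator is at least $2\pi^{-2\beta}/L$.

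By symmetry let $x>0$. Then $\int_x^1K\le L^{-1}(Lx)^{1-2\beta}$. For complex $w$ with $|w-x|\le1/L$ we have $|w|\ge x/2$. Since $|\arcsin'|\le2$ on the disc of radius $2/3$, we also have $|\operatorname{Im}\arcsin(w/2)|\le1/L$. Hence $|\int_z^xK|\le L^{-1}(2e/(Lx))^{2\beta}$. Adding the two bounds and using $2e\pi<18$ proves the lemma. □

PROOF OF THEOREM 1.3. By Section 2, only attainability remains. Fix $\varepsilon\in(0,1)$. It suffices to find $J=J(n)$ such that $2^{-J}$ is of the order of the asserted rate and $\limsup_nR_n(2^{-J})\le C\varepsilon$.

*Model* (L). For smooth $g$ with bounded derivatives, integration by parts gives $E[(g-ag')(x+aE_1)]=g(x)$. Hence the operator $\mathcal A=\prod_{l=1}^s(1-a_l\,d/dx)$ satisfies

$$E_\vartheta(\mathcal Ag)(X^{(i)})=g(\vartheta_i).$$

Let $g_j$ be the convolution of $b_j$ with a fixed smooth probability density on $(-1,1)$, rescaled by the factor $\omega_j2^{-j}$. Put $h(x)=\sum_{i,j}w_{ij}(\mathcal Ag_j)(x^{(i)})$. Then $E_\vartheta h=\Phi_J(\vartheta)$ on $\Theta_0$, and

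$$\|h\|\le A:=C\sum_{j=1}^J2^{(s-\alpha)j}\omega_j^{-s}.$$

With $\kappa=|s-\alpha|/(2s)$, we choose the $\omega_j$ as follows:

$$\begin{array}{lll}
s<\alpha:&\omega_j=\varepsilon2^{-\kappa j},&A2^{\alpha J}\le C\varepsilon^{-s}2^{\alpha J};\\[2pt]
s>\alpha:&\omega_j=\varepsilon2^{-\kappa(J-j)},&A2^{\alpha J}\le C\varepsilon^{-s}2^{sJ};\\[2pt]
s=\alpha:&\omega_j=\varepsilon/J,&A2^{\alpha J}\le C\varepsilon^{-s}J^{s+1}2^{sJ}.
\end{array}$$

In each case $\sum_j\omega_j\le C\varepsilon$. Take the largest $J$ for which the displayed bound is at most $\varepsilon k^{1/2}$. Lemma 3.1 gives $R_n(2^{-J})\le C\varepsilon$. The order of $2^{-J}$ is $k^{-m/(2d)}$, $k^{-1/(2s)}$ and $k^{-1/(2s)}(\log k)^{1+1/s}$, respectively. This proves (iii) and the bound for $s=d/m$ in Remark 1.4.

*Models* (P) *and* (N). Unused sets may be empty, so let $m=1$ and $\alpha=d$. Take $\omega_j=\varepsilon2^{-(J-j)/2}$. Apply Lemma 3.2 with $\beta=d+1$ and with $L$ the smallest odd integer exceeding $B2^J/\varepsilon$, where $B\ge3$ is chosen below.

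On $[0,1)$ the digit $b_j$ is an alternating sum of jumps, which we replace by

$$g_j(x)=\sum_{l=1}^{2^j-1}(-1)^{l-1}U(x-l2^{-j}).$$

Since $U$ is increasing, $0\le g_j\le1$ on $[0,1]$. For $\vartheta\in\Theta_0$, the successive grid points on either side of $\vartheta_i$ are at distances at least $1,2,\dots$ times $\omega_j2^{-j}$. Moreover $L\omega_j2^{-j}\ge B2^{(J-j)/2}$. Lemma 3.2 gives

$$|g_j(\vartheta_i)-b_j(\vartheta_i)|\le CB^{-2d-1}2^{-(J-j)(d+1/2)}.$$

The polynomials $F_i=\sum_jw_{ij}g_j$ therefore satisfy, on $\Theta_0$,

$$\Big|\sum_iF_i(\vartheta_i)-\Phi_J(\vartheta)\Big|\le CB^{-2d-1}2^{-dJ}\sum_{j\le J}2^{-(J-j)/2}\le\frac{2^{-dJ}}{16},\tag9$$

if $B=B(d)$ is large enough.

The $F_i$ are bounded by 1 on $[0,1]$ and have degree at most $N:=2(d+1)L\asymp2^J/\varepsilon$. By Bernstein's bound on the growth of polynomials and Cauchy's estimates, their coefficients are at most $C^N$ in absolute value, whether we expand in powers of $x$ or of $1+x$.

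In (P), the statistic $(\log X^{(i)})^l/l!$ has mean $(1+\vartheta_i)^l$ and second moment at most $16^l$. In (N), we use the Hermite polynomials $\mathrm{He}_l(x)=E(x+\sqrt{-1}\,\xi)^l$, with $\xi$ standard normal. For $l\ge1$, $\mathrm{He}_l(X^{(i)})$ has mean $\vartheta_i^l$ and second moment at most $(Cl)^l$. Taking linear combinations, we obtain a function $H$ of one observation with $E_\vartheta H=\sum_iF_i(\vartheta_i)$ and

$$E_\vartheta H^2\le\begin{cases}\exp(CN)&\text{in (P)},\\ \exp(CN\log N)&\text{in (N)}.\end{cases}$$

Take the largest $J$ for which this bound is at most $k^{1/8}$. Then $2^J$ has the order $\varepsilon\log k$ in (P) and $\varepsilon\log k/\log\log k$ in (N). Truncation at $k^{1/4}$ gives

$$h=H\,1\{|H|\le k^{1/4}\},\qquad|E_\vartheta h-E_\vartheta H|\le k^{-1/4}E_\vartheta H^2\le k^{-1/8}.\tag{10}$$

Since $2^{dJ}=O((\log k)^d)$, the bounds (9) and (10) show that Lemma 3.1 applies with $A=k^{1/4}$ for large $n$. It yields $R_n(2^{-J})\le C\varepsilon+o(1)$. □

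REMARK 3.3. In model (N), the count can be taken to be the number of exceedances over zero of a single polynomial statistic of degree $O(\log n/\log\log n)$.

To see this, use $A=2k^{1/4}$ in Fact 1, so that $\varphi=\varphi_1$ is bounded away from 0 and 1 for each $n$. Let $N$ be as in (5). The vector of moments of $\varphi\,dP_0$ up to order $N$ is then an interior point of the set of such vectors for all tests. The generalized Neyman–Pearson lemma [Lehmann and Romano (2005), Theorem 3.6.1] provides a polynomial $v$ of degree at most $N$ such that the indicator of

$$D=\{x:(x^{(1)})^{N+1}-v(x)>0\}$$

has the same moments. The Taylor polynomial of degree $N$ of $E_\vartheta(1_D-\varphi)$ at zero thus vanishes, and (5) implies (1) for large $n$.

We end with the normal location and scale family, which is Example 2.2 of Falk (1998). There is only one coordinate for two parameters, and (I) fails because every $P_\vartheta(D)$ solves the heat equation. One count still suffices on average over $\vartheta$.

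EXAMPLE 3.4 (Normal mean and variance). Let $P_\vartheta=N(\mu,1+t)$ with $\vartheta=(\mu,t)\in[0,1)^2$, and let $m=1$. By Theorem 1.2(ii), $1/\log k$ is a lower rate. We show that $(\log k)^{-1/2}$ is attainable.

Take $U$ from Lemma 3.2 with $\beta=L$, put $M=\lfloor\varepsilon L\rfloor$, and define

$$F(t)=2\sum_{l=1}^{M-1}U(t-l/M),\qquad H(x)=x+\sum_{j\ge0}\frac{2^jF^{(j)}(0)}{(2j)!}\,\mathrm{He}_{2j}(x).$$

Since $E_\vartheta\mathrm{He}_l(X)=E(\mu+t^{1/2}\xi)^l$, the binomial theorem gives

$$E_\vartheta H=\mu+\sum_{j\ge0}\frac{(2\mu^2)^j}{(2j)!}F^{(j)}(t).$$

Exclude the values of $t$ within $50/L$ of $M^{-1}\mathbb Z$, a set of measure at most $100\varepsilon$. For the remaining $t$, Lemma 3.2 and $18/50<1/e$ give

$$|F(z)-2\lfloor Mt\rfloor|\le100Me^{-2L},\qquad|z-t|\le1/L.$$

By Cauchy's estimates and $(2j)!\ge2^j(j!)^2$,

$$|E_\vartheta H-\mu-2\lfloor Mt\rfloor|\le100Me^{-2L}\sum_{j\ge0}\frac{(2L)^jj!}{(2j)!}\le100Me^{-L}.$$

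The polynomial $F$ has degree at most $2L^2$ and is bounded by $2M$ on $[0,1]$, so $|F^{(j)}(0)|\le j!\exp(CL^2)$. Also $(E_\vartheta\mathrm{He}_{2j}(X)^2)^{1/2}\le(Cj)^j$ and $(2j)!/j!\ge j^j$. It follows that $E_\vartheta H^2\le\exp(CL^2)$. Let $L$ be the largest odd integer for which this bound is at most $k^{1/8}$, so that $L\asymp(\log k)^{1/2}$.

The truncation (10) and Fact 1 now give a function $Y$ of one count with

$$Y=\mu+2\lfloor Mt\rfloor+o_{P_\vartheta}(1/M),$$

uniformly outside the excluded set. Minimize $|Y-\hat\mu-2\hat l|$ over $\hat\mu\in[0,1]$ and $\hat l\in\{0,\dots,M-1\}$. With probability tending to one, $\hat l=\lfloor Mt\rfloor$ and $|\hat\mu-\mu|\le1/M$. The estimator $(\hat\mu,\hat l/M)$ therefore shows that $\limsup_nR_n(1/M)\le100\varepsilon$, which proves the claim. We do not know the optimal rate in this example.
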